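\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Worst-Case Efficiency of Rank Estimators of\\ Change-Point Location under Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent data the Wilcoxon statistic is never much less efficient than the sample mean (Hodges--Lehmann), and normal scores are never less efficient (Chernoff--Savage). We determine which of these guarantees survive when a change-point is estimated in a linear process with non-negative summable coefficients and arbitrary innovations of finite variance. The efficiency of the Wilcoxon-type estimator relative to the CUSUM-type estimator is always at least $1/3$. For Gaussian processes with independent additive outliers the sharp bound is $108/125$. In contrast, the efficiency of normal scores can be arbitrarily close to zero, already for ARMA(1,1) noise. In general, a score function has a positive worst-case efficiency if and only if it is the integral of a Muckenhoupt $A_\infty$ weight.

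\smallskip\noindent
KEYWORDS: Wilcoxon statistic; change-point estimator; asymptotic relative efficiency; linear process; reverse H\"older inequality
\end{abstract}

\section{Introduction}

Ranks protect a change-point procedure against outliers, and a user needs to know what this protection can cost. For independent data two classical theorems give the answer. \citet{HL56} showed that the efficiency of the Wilcoxon statistic relative to the sample mean is at least $108/125=0.864$ for every distribution. \citet{CS58} showed that the efficiency of normal scores is at least $1$.

Change-point methods, however, are mostly applied to time series. \citet{DFGW15} studied a Wilcoxon-type test under short-range dependence. \citet{Ger17} proved that the corresponding estimator of the change-point location has the same rate as the CUSUM-type estimator. In her simulations with positively correlated AR(1) noise the two estimators are about equally good for normal data, and the Wilcoxon-type estimator is better under heavy tails or outliers. This raises the question whether its loss is bounded for all innovation distributions and all strengths of dependence.

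Earlier comparisons concern mainly Gaussian noise. \citet{GR75} showed that non-negative correlations in a Gaussian process raise the efficiency of robust location estimators. For long-range dependent Gaussian noise, \citet{DRT17} and \citet{BW22} found that rank tests for a change have efficiency $1$, and \citet{Bet17} obtained the limit law of the Wilcoxon-type estimator. The time series version of the Chernoff--Savage theorem by \citet{Hal94} concerns ranks of residuals of a specified model, not ranks of the dependent observations. For general positively dependent noise with marginal density $f$, the covariance inequality of \citet{New80} bounds the Wilcoxon efficiency below by $(\int f^2/\sup f)^2$, which can be arbitrarily small. We know of no earlier bound that is uniform over non-Gaussian linear processes.

In this paper we prove such a bound, and we identify all rank statistics which have one. Given scores $s_1,\dots,s_n$ with average $\bar s$, put
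\begin{equation}\label{est}
C_n(k)=\sum_{i=1}^k(\bar s-s_i),\qquad
\hat k=\min\Big\{k:|C_n(k)|=\max_{1\le l<n}|C_n(l)|\Big\}.
\end{equation}
Taking the observations themselves, $s_i=X_i$, gives the CUSUM-type estimator $\tilde k_C$. Taking $s_i=J(R_i/(n+1))$ with the ranks $R_i=\#\{j:X_j\le X_i\}$ gives the rank estimator $\hat k_J$. For $J_W(u)=u$ and data without ties, $(n+1)C_n(k)$ is the two-sample Wilcoxon statistic and $\hat k_{J_W}$ is the estimator of \citet{Ger17}. Normal scores correspond to $J=\Phi^{-1}$.

Section \ref{main} states the results. Section \ref{examples} treats particular models and shows why the assumptions are needed. Section \ref{proofs} develops a decomposition of covariances and proves the theorems. The lemmas used there are proved in Section \ref{aux}, and Section \ref{lit} collects the results that we quote.

\section{Definitions, assumptions and main results}\label{main}

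We observe
\begin{equation}\label{model}
X_i=Y_i+\mu+\Delta_n1_{\{i>k^*\}},\qquad 1\le i\le n.
\end{equation}

\begin{assumption}\label{ass}
$k^*=[n\theta]$ with $0<\theta<1$, and $0<\Delta_n\to0$, $n\Delta_n^2\to\infty$.
\end{assumption}

\begin{definition}
The class $\mathcal L$ consists of the processes
\begin{equation}\label{lin}
Y_i=\sum_{j=0}^\infty\psi_jZ_{i-j}+N_i,\qquad \psi_j\ge0,\quad\sum_j\psi_j<\infty,
\end{equation}
whose marginal distribution function $F$ has a bounded continuous density $f$. Here $(Z_i)$ and $(N_i)$ are two independent iid sequences with mean zero and finite variance.
\end{definition}

The variables $N_i$ model additive outliers and may vanish. The innovations may be skewed or discrete, and no mixing condition is imposed.

\begin{definition}
A score function is a non-decreasing, non-constant, right-continuous, square integrable function $J$ on $(0,1)$. We write $\nu$ for the measure $dJ$ and $J'$ for the almost everywhere derivative. For $Y\in\mathcal L$ let
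\[
\sigma_Y^2=\sum_{k\in\mathbb Z}\Cov(Y_0,Y_k),\quad
\sigma_J^2=\sum_{k\in\mathbb Z}\Cov\big(J(F(Y_0)),J(F(Y_k))\big),\quad
B_J=\int_0^1 f(F^{-1}(u))\,d\nu(u).
\]
The efficiency of $J$ and its worst-case efficiency are
\[
e(J,Y)=\frac{\sigma_Y^2B_J^2}{\sigma_J^2},\qquad
e_*(J)=\inf\{e(J,Y):Y\in\mathcal L,\ B_J<\infty\}.
\]
\end{definition}

All these covariances are non-negative (Lemma \ref{assoc}), so $\sigma_J^2\in(0,\infty]$ is well defined. If $J$ is absolutely continuous, then $B_J=\int J'(F)f^2$. In particular $B_{J_W}=\int f^2=\|f\|_2^2$.

The first theorem shows that $e(J,Y)$ is the ratio of the asymptotic errors of the two estimators. Let $W$ be a two-sided standard Brownian motion. Put $d(t)=\theta t$ for $t\ge0$ and $d(t)=(1-\theta)|t|$ for $t<0$, and let $\zeta_\theta$ be the maximizer of $W(t)-d(t)$.

\begin{theorem}\label{limit}
Let (\ref{model}) and Assumption \ref{ass} hold with $Y\in\mathcal L$ and $B_J>0$. Suppose that
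\begin{enumerate}[(a)]
\item $J$ is bounded, or
\item $J$ is locally absolutely continuous with $J'(u)\le C/(u(1-u))$, the function $\log f$ is Lipschitz, and $n\Delta_n^2/(\log n)^4\to\infty$.
\end{enumerate}
Then $0<e(J,Y)<\infty$ and
\[
\Delta_n^2(\tilde k_C-k^*)\xrightarrow{d}\sigma_Y^2\,\zeta_\theta,\qquad
\Delta_n^2(\hat k_J-k^*)\xrightarrow{d}\frac{\sigma_Y^2}{e(J,Y)}\,\zeta_\theta .
\]
\end{theorem}

Limits of this type are known for CUSUM-type estimators \citep{Bai94,AHP97} and, for independent data, for rank estimators \citep{GH98}. Our main results are the next two theorems. The first is a Hodges--Lehmann theorem for dependent data.

\begin{theorem}\label{wilcoxon}
\begin{enumerate}[(i)]
\item Let $\xi_j$ be independent with mean $0$ and variance $1$, and let $(a_j)$, $(b_j)$ be square summable. Suppose that $S=\sum a_j\xi_j$ and $T=\sum b_j\xi_j$ have distribution functions $F,G$ with densities $f,g\in L^2$. Then
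\begin{equation}\label{spearman}
\big|\Cov(F(S),G(T))\big|\le3\,\|f\|_2^2\,\|g\|_2^2\sum_j|a_jb_j|.
\end{equation}
\item For every $Y\in\mathcal L$ we have $e(J_W,Y)\ge1/3$.
\end{enumerate}
\end{theorem}

Thus the asymptotic error of the Wilcoxon-type estimator is at most three times that of the CUSUM-type estimator, whatever the filter, the innovations and the outliers are. Inequality (\ref{spearman}) holds lag by lag. It therefore also gives $\Var(\sum_{i\le n}F(Y_i))\le3\|f\|_2^4\Var(\sum_{i\le n}Y_i)$ for every $n$, even if the $\psi_j\ge0$ are only square summable.

Since $\mathcal L$ contains iid sequences, $1/3\le e_*(J_W)\le108/125$. We conjecture that the upper value is correct, but we prove this only for normal innovations (Proposition \ref{special}).

The second result decides for every score function whether a guarantee exists.

\begin{theorem}\label{class}
For a score function $J$ the following statements are equivalent.
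\begin{enumerate}[(i)]
\item $e_*(J)>0$.
\item $e(J,Y)$ is bounded away from zero over the ARMA(1,1) processes in $\mathcal L$ which have $N_i=0$, decreasing $\psi_j$, and Lipschitz $\log f$.
\item There is $K<\infty$ such that
\begin{equation}\label{RH}
(b-a)\big(J(b)-J(a)\big)\le K\Big(\int_a^b\sqrt{J'(u)}\,du\Big)^2\qquad\text{for all }0<a<b<1.
\end{equation}
\end{enumerate}
If $K$ is the smallest constant in (\ref{RH}), then $c(K)\le e_*(J)\le64/K^2$, where $c(K)>0$ depends only on $K$.
\end{theorem}

Condition (\ref{RH}) is a reverse H\"older inequality. It says that $J$ is absolutely continuous and that $J'$ is a Muckenhoupt $A_\infty$ weight; see \citet{CF74} and \citet{SW85}. Always $K\ge1$, with equality only for linear $J$, that is, for Wilcoxon scores.

The condition holds if $J$ is bi-Lipschitz, and for $J(u)=u^\gamma$ with $\gamma>0$. By Lemma \ref{weights} it fails if $J$ is unbounded, has a jump, or is constant on an interval. Hence normal scores, log-rank scores, median scores and Winsorized Wilcoxon scores all have worst-case efficiency zero. Since $\Phi^{-1}$ satisfies condition (b) of Theorem \ref{limit}, we obtain the following corollary.

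\begin{coro}
For every $M$ there is an ARMA(1,1) process in $\mathcal L$ such that, when $n\Delta_n^2/(\log n)^4\to\infty$, the limit law of the normal scores estimator is that of the CUSUM-type estimator multiplied by a factor larger than $M$. For the Wilcoxon-type estimator the factor is at most $3$.
\end{coro}

So the Chernoff--Savage theorem has no counterpart on $\mathcal L$, even with a smaller constant. Dependence reverses the worst-case ranking of the two classical score functions.

\section{Results for particular models}\label{examples}

The constant $1/3$ can be improved for two models close to those simulated by \citet{Ger17}.

\begin{prop}\label{special}
Let $Y\in\mathcal L$.
\begin{enumerate}[(i)]
\item If $Z_0$ is normal, then $e(J_W,Y)\ge108/125$ for all $(\psi_j)$ and all distributions of $N_0$. This bound is sharp.
\item If $Y_i=\rho Y_{i-1}+Z_i$ with $0\le\rho<1$, then $e(J_W,Y)\ge0.58$ for all distributions of $Z_0$.
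\end{enumerate}
\end{prop}

The next two examples show that neither the sign condition nor the linear structure can be dropped. In both, $e$ is defined by the same formula as before.

\begin{example}
For coefficients of arbitrary sign and $N_i=0$, inequality (\ref{spearman}) gives $e(J_W,Y)\ge\frac13(\sum\psi_j/\sum|\psi_j|)^2$. No uniform bound exists. Take $Y_i=Z_i-\rho Z_{i-1}$ with standard normal $Z_i$ and let $\rho\uparrow1$. Then $\sigma_Y^2\to0$ and $\|f\|_2$ stays bounded, while $\sigma_{J_W}^2\to\frac1{12}-\frac1\pi\arcsin\frac14>0$.
\end{example}

\begin{example}
Let $V_i$ be iid, equal to $0$ with probability $p$ and otherwise uniform on $[-2,-1]\cup[1,2]$. Let $(\xi_i)$ be an independent Gaussian AR(1) process with variance $1$ and parameter $\rho>0$. The process
\[
Y_i=V_i+p^2U_i1_{\{V_i=0\}},\qquad U_i=2\Phi(\xi_i)-1,
\]
is associated and has $\|f\|_2\le1$. For $k\ne0$ we have $\Cov(Y_0,Y_k)=p^6\Cov(U_0,U_k)$ and $\Cov(F(Y_0),F(Y_k))=\frac14p^4\Cov(U_0,U_k)$. Hence $\lim_{\rho\uparrow1}e(J_W,Y)\le4p^2$, which is arbitrarily small.
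\end{example}

The last example shows that the conjectured bound cannot be obtained just by improving the constant in (\ref{spearman}).

\begin{example}
Let $S=U+V$ and $T=U'+V$ with independent $U,U'\sim N(0,1/2)$ and $V=\pm x/2$, the signs being equally likely. Then $\Cov(F(S),G(T))=(\Phi(x)-\frac12)^2/4$ and $\|f\|_2^2=\|g\|_2^2=(\Phi'(0)+\Phi'(x))/2$. For $x=3/2$ this shows that the best constant in (\ref{spearman}) exceeds $1.19>125/108$.
\end{example}

\section{Useful properties of linear forms and proofs of the main results}\label{proofs}

A tilde marks an independent copy of a random variable. The letter $C$ stands for constants whose value may change between occurrences.

\subsection{Decomposition by ratios of coefficients}\label{decomp}

The usual martingale expansion of a covariance treats one $\xi_j$ at a time. This is too fine for our purpose, since a single small summand can be strongly amplified by a narrow peak of $f$. We instead group the $\xi_j$ by the ratio $|a_j/b_j|$. In the resulting expansion one factor will be bounded pointwise and the other on average. The scheme resembles the classical digit-by-digit bound for the discrepancy of the van der Corput set, where $a_j=2^j$ and $b_j=2^{-j}$.

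Let $S,T$ be linear forms as in Theorem \ref{wilcoxon}, and fix $s\in[1,4)$. For $k\in\mathbb Z$ put
\[
\mathcal I_k=\{j:a_jb_j\ne0,\ s4^k\le|a_j/b_j|<s4^{k+1}\},\qquad
S_k=\sum_{j\in\mathcal I_k}a_j\xi_j,\quad T_k=\sum_{j\in\mathcal I_k}b_j\xi_j .
\]
Write $\alpha_k^2=\Var S_k$, $\beta_k^2=\Var T_k$, $\bar\beta_k^2=\sum_{l\ge k}\beta_l^2$ and $T_{>k}=\sum_{l>k}T_l$. The variables $\tilde S_k,\tilde T_k$ are formed from one independent copy of $(\xi_j)$. We also use
\[
M_k=|S_k|+|\tilde S_k|+\alpha_k,\qquad L_k=|T_k|+|\tilde T_k|+\beta_k,
\]
which satisfy $\E M_k^2\le9\alpha_k^2$ and $\E L_k^2\le9\beta_k^2$.

\begin{lemma}\label{cov}
For bounded measurable $\varphi,\gamma$ let $\gamma_k(z)=\E\gamma(T-T_k-T_{>k}+z)$ and
\[
D_k=\varphi(S)-\varphi(S-S_k+\tilde S_k),\qquad
D_k'=\gamma_k(T_{>k}+T_k)-\gamma_k(T_{>k}+\tilde T_k).
\]
Then $\Cov(\varphi(S),\gamma(T))=\frac12\sum_k\E(D_kD_k')$.
\end{lemma}

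\begin{proof}
Let $\mathcal F_k$ be generated by the $\xi_j$ with $j\in\bigcup_{l\ge k}\mathcal I_l$, and let $\mathcal F$ be generated by all $\mathcal F_k$. Given $\mathcal F$, the variables $S$ and $T$ are independent. So we may replace $\gamma(T)$ by $\E(\gamma(T)|\mathcal F)$ in the covariance. Since $\bigcap_k\mathcal F_k$ is trivial, martingale convergence gives, in $L^2$,
\[
\E(\gamma(T)|\mathcal F)-\E\gamma(T)=\sum_k\big[\E(\gamma(T)|\mathcal F_k)-\E(\gamma(T)|\mathcal F_{k+1})\big]=\sum_k\E\big(D_k'\,\big|\,(\xi_j)\big).
\]
The covariance therefore equals $\sum_k\E(\varphi(S)D_k')$. Exchanging the variables of group $k$ with their copies shows that $\E(\varphi(S)D_k')=-\E(\varphi(S-S_k+\tilde S_k)D_k')$.
\end{proof}

\begin{lemma}\label{geom}
For $0<\eta\le1$ we have $\sum_{k\le l}\alpha_k^\eta(\alpha_k+\alpha_l)^{1-\eta}\beta_l\le C_\eta\sum_j|a_jb_j|$.
\end{lemma}

\begin{proof}
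Let $c_k=\sum_{j\in\mathcal I_k}|a_jb_j|$. Then $\alpha_k^2\le s4^{k+1}c_k$ and $\beta_l^2\le c_l/(s4^l)$, so $\alpha_k\beta_l\le2^{k-l}(c_k+c_l)$. The general term equals $(\alpha_k\beta_l)^\eta(\alpha_k\beta_l+\alpha_l\beta_l)^{1-\eta}$ and is at most $3\cdot2^{-\eta(l-k)}(c_k+c_l)$. Now sum over $k\le l$.
\end{proof}

\subsection{Proofs of Theorem \ref{wilcoxon} and Proposition \ref{special}}

\begin{proof}[Proof of Theorem \ref{wilcoxon}]
Apply Lemma \ref{cov} with $\varphi=F$ and $\gamma=G$. We use Lemma \ref{smooth} twice. For $S$ take $V=S_k$ and $\sigma=\alpha_k$, and call the resulting function $\Lambda_k$. For $T$ take $V=T_k+T_{>k}$ and $\sigma=\bar\beta_k$, and call it $\bar\Lambda_k$. Part (i) of that lemma and the monotonicity of $F$ give
\[
|D_k'|\le\|g\|_2\,\bar\Lambda_k(|T_k-\tilde T_k|)^{1/2},\qquad
\E\big(|D_k|\,\big|\,S_k,\tilde S_k,T_k,\tilde T_k\big)\le\|f\|_2\,\Lambda_k(|S_k-\tilde S_k|)^{1/2}.
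\]
The first bound does not involve $T_{>k}$. Hence the Cauchy--Schwarz inequality and part (ii) of the lemma yield
\begin{equation}\label{term}
\E|D_kD_k'|\le5\,\|f\|_2^2\|g\|_2^2\,\alpha_k(\beta_k\bar\beta_k)^{1/2}.
\end{equation}
Put $r_k=2s4^k$, and $t_j=|a_j/b_j|/r_k\in[\frac12,2)$ for $j\in\mathcal I_k$. Since $\sum_kr_k\bar\beta_k^2=\frac43\sum_kr_k\beta_k^2$, H\"older's inequality gives
\begin{align*}
\sum_k\alpha_k(\beta_k\bar\beta_k)^{1/2}
&\le\Big(\frac43\Big)^{1/4}\Big(\sum_k\frac{\alpha_k^2}{r_k}\Big)^{1/2}\Big(\sum_kr_k\beta_k^2\Big)^{1/2}\\
&\le\Big(\frac43\Big)^{1/4}\sum_{j:\,a_jb_j\neq0}|a_jb_j|\,\frac{t_j+t_j^{-1}}2 .
\end{align*}
The covariance does not depend on $s$, so we may average over $s=4^u$ with $u$ uniform on $[0,1)$. Then $\log t_j$ is uniform on $[-\log2,\log2)$, and both $t_j$ and $t_j^{-1}$ have mean $3/(2\log4)$. Together with (\ref{term}) this proves (\ref{spearman}) with the constant
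\[
\frac52\Big(\frac43\Big)^{1/4}\frac3{2\log4}<2.91 .
\]

For (ii), note that $Y_0$ and $Y_k$ are linear forms with non-negative coefficients in the standardized variables $Z_j$, $N_j$. Thus $\sum_j|a_jb_j|=\Cov(Y_0,Y_k)$. Summing (\ref{spearman}) over $k$ gives $\sigma_{J_W}^2\le3\|f\|_2^4\sigma_Y^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{special}]
By Theorem \ref{HL},
\begin{equation}\label{lag0}
\Var F(Y_0)=\tfrac1{12}\le\tfrac{125}{108}\|f\|_2^4\Var Y_0 .
\end{equation}

(i) If the Gaussian part of (\ref{lin}) vanishes, (\ref{lag0}) is the claim. Otherwise rescale so that this part has variance $1/2$. Let $k\ne0$ and $c=\Cov(Y_0,Y_k)\in[0,\frac12]$. Let $V,V'$ be independent copies of $N_0-\tilde N_0$, and let $\phi_v$ be the $N(0,v)$ density. The density of $Y_0-\tilde Y_0$ at zero is $\|f\|_2^2=\E\phi_1(V)$.

Comparing $Y_0$ and $Y_k$ with two independent copies of $Y_0$ gives $\E F(Y_0)F(Y_k)=\E\Phi_c(V,V')$, where $\Phi_r$ is the standard bivariate normal distribution function with correlation $r$. The derivative of $\Phi_r$ in $r$ is the bivariate normal density \citep{Pla54}. Hence
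\[
\Cov(F(Y_0),F(Y_k))=\int_0^c\E\big[\phi_1(V)\,\phi_{1-r^2}(V'-rV)\big]\,dr .
\]
The function $x\mapsto\E\phi_{1-r^2}(V'-x)$ has a non-negative Fourier transform, so it is largest at $x=0$. Also $\phi_{1-r^2}\le(1-r^2)^{-1/2}\phi_1$. The covariance is therefore at most $\|f\|_2^4\arcsin c\le\frac\pi3\|f\|_2^4\,c$. As $\pi/3<125/108$, summation over $k$ and (\ref{lag0}) give the bound. For sharpness let $N_0$ have the parabolic density, let $\psi_j=0$ for $j\ge1$, and let $\psi_0\to0$.

(ii) For $k\ge1$ write $Y_k=U+V$, where $V=\rho^kY_0$ and $U$ is independent of $Y_0$. Put $q(z)=\E F(U+z)$. Lemma \ref{smooth} gives
\[
\Var q(V)=\tfrac12\E\big(q(V)-q(\tilde V)\big)^2\le\tfrac52\|f\|_2^4\rho^{2k}\Var Y_0 .
\]
By (\ref{lag0}) and the Cauchy--Schwarz inequality,
\[
\Cov(F(Y_0),F(Y_k))=\Cov(F(Y_0),q(V))\le\big(\tfrac52\cdot\tfrac{125}{108}\big)^{1/2}\|f\|_2^4\Cov(Y_0,Y_k).
\]
The constant is smaller than $1/0.58$, and we sum over $k$.
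\end{proof}

\subsection{Proof of Theorem \ref{class}}

If $\log f$ is Lipschitz with constant $\kappa$, then integration of $|f'|\le\kappa f$ gives
\begin{equation}\label{mills}
f\le\kappa\min(F,1-F).
\end{equation}
Since $J$ is integrable, $\int u(1-u)\,d\nu(u)<\infty$, and so $B_J<\infty$. Thus (i) implies (ii).

\medskip\noindent
\textit{(iii) implies (i).} By Lemma \ref{weights}, $J$ is bounded and absolutely continuous. Let $S=Y_0$ and $T=Y_i$, and apply Lemma \ref{cov} with $s=1$ and $\varphi=\gamma=J\circ F$. In this part $C$ and $\eta$ depend only on $K$. Lemma \ref{holder} with $V=T_k+T_{>k}$ gives
\[
|D_k'|\le CB_J\big(|T_k|+|\tilde T_k|+|T_{>k}|+\bar\beta_k\big)\le CB_J\sum_{l\ge k}L_l .
\]
For $l\ge k$ let $\mathcal G_{kl}$ be generated by the variables of the groups $k$ and $l$ and by their copies. Apply Lemma \ref{holder} to $S$, with $V=S_k+S_l$ if $l>k$ and $V=S_k$ if $l=k$. Since $\varphi$ is monotone,
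\[
\E\big(|D_k|\,\big|\,\mathcal G_{kl}\big)\le CB_J\,M_k^\eta(M_k+M_l)^{1-\eta}.
\]
The variable $L_l$ is $\mathcal G_{kl}$-measurable. By H\"older's inequality and Lemma \ref{geom},
\[
\Cov(\varphi(Y_0),\varphi(Y_i))\le CB_J^2\sum_{k\le l}\alpha_k^\eta(\alpha_k+\alpha_l)^{1-\eta}\beta_l\le CB_J^2\Cov(Y_0,Y_i).
\]
Summation over $i$ gives $e_*(J)\ge1/C$.

\medskip\noindent
\textit{(ii) implies (iii).} Let $e_0>0$ be the infimum in (ii). The idea is that a rare large innovation shifts a long stretch of data but hardly changes the marginal distribution.

\smallskip\noindent
\textit{Step 1.} Let $p$ be Lipschitz on $[0,1]$ and lie between two positive multiples of $u(1-u)$. Define a distribution function $H$ with mean zero by $(H^{-1})'=1/p$. It has finite variance, its density $h=p(H)$ is bounded and positive on $\mathbb R$, and $\log h$ is Lipschitz with some constant $\kappa$. For $\xi\sim H$ and $x\ne0$ we claim that
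\begin{equation}\label{shift}
D(x):=\E\big|J(H(\xi+x))-J(H(\xi))\big|\le\frac{4|x|}{\sqrt{e_0}}\int p\,d\nu .
\end{equation}

For an integer $m\to\infty$ put $\delta=m^{-3/4}$, $\lambda=m^{-5/4}$ and $\rho=2^{-1/m}$. Let $\xi_i\sim H$ and $\omega_i\sim\mathrm{Bernoulli}(\lambda)$ be independent, and define
\[
Z_i=\xi_i+\frac{2x}\delta(\omega_i-\lambda),\qquad Y_i=Z_i+\delta\sum_{j\ge1}\rho^jZ_{i-j}.
\]
This is an ARMA(1,1) process with positive decreasing coefficients. We have $\sum_{j\ge1}\rho^j\le2m$, and $m\delta^2$, $m\lambda$, $\lambda/\delta$ all tend to $0$. Hence $Y_0-\xi_0\to0$ in probability, and this difference is independent of $\xi_0$.

It follows that the density $f_m$ and the distribution function $F_m$ of $Y_0$ converge uniformly to $h$ and $H$, and that $\log f_m$ is Lipschitz with constant $\kappa$. So $Y$ belongs to the class in (ii). By (\ref{mills}) and dominated convergence, $B_J\to\int p\,d\nu$. Since $m\delta\to\infty$ and $\lambda/\delta^2\to\infty$,
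\begin{equation}\label{sY}
\sigma_Y\le(1+2m\delta)(\Var Z_0)^{1/2}=(4+o(1))\,|x|\,m\sqrt\lambda .
\end{equation}

Let $\varphi=J\circ F_m$. The covariances $\Cov(\varphi(Y_i),\omega_j)$ are all non-negative if $x>0$ and all non-positive if $x<0$. Apply the Cauchy--Schwarz inequality to $\sum_{i\le n}\varphi(Y_i)$ and $\sum_{j\le n}\omega_j$, divide by $n$ and let $n\to\infty$. This gives
\[
\sigma_J\sqrt{\lambda(1-\lambda)}\ge\sum_{j=1}^m|\Cov(\varphi(Y_0),\omega_{-j})|
=\lambda(1-\lambda)\sum_{j=1}^m\E\big|\varphi(Y^{(j)}+2x\rho^j)-\varphi(Y^{(j)})\big|,
\]
where $Y^{(j)}=Y_0-2x\rho^j\omega_{-j}$. For $j\le m$ we have $2\rho^j\ge1$, so replacing $2x\rho^j$ by $x$ does not increase the expectations.

Moreover $Y^{(j)}-\xi_0\to0$ in probability, uniformly in $j$, and $J$ is almost surely continuous at $H(\xi_0)$ and at $H(\xi_0+x)$. By Fatou's lemma, $\liminf\sigma_J/(m\sqrt\lambda)\ge D(x)$. Now $\sqrt{e_0}\,\sigma_J\le\sigma_YB_J$ and (\ref{sY}) prove (\ref{shift}).

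\smallskip\noindent
\textit{Step 2.} Fix $0<a<b<1$ and take $x=H^{-1}(b)-H^{-1}(a)=\int_a^bdu/p$. If $a<H(\xi)<b$, then $H(\xi+x)>b$ and $H(\xi-x)<a$. Therefore
\begin{equation}\label{pre}
(b-a)(J(b)-J(a))\le D(x)+D(-x)\le\frac8{\sqrt{e_0}}\int_a^b\frac{du}{p}\int p\,d\nu .
\end{equation}
Given a positive Lipschitz function on $[a,b]$, extend it linearly to zero outside $[a-\epsilon,b+\epsilon]$, add $\epsilon u(1-u)$, and let $\epsilon\to0$. This shows that the outer inequality in (\ref{pre}) holds for every such function, with the last integral taken over $[a,b]$. By approximation in $L^1(du+d\nu)$ it extends to all Borel functions $p:[a,b]\to[\epsilon,1/\epsilon]$, for any $\epsilon>0$.

Choose $p=\epsilon$ on a Lebesgue null set which carries the singular part of $\nu$. Elsewhere let $p$ be $(J')^{-1/2}$ truncated to $[\epsilon,1/\epsilon]$. Then
\[
\int_a^b\frac{du}p\le\int_a^b\sqrt{J'}+\epsilon,\qquad
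\int_{[a,b]}p\,d\nu\le\int_a^b\sqrt{J'}+\epsilon\,\nu([a,b]).
\]
Letting $\epsilon\to0$ gives (\ref{RH}) with $K=8/\sqrt{e_0}$. Since $e_*(J)\le e_0$, the upper bound in the theorem follows as well. \hfill$\Box$

\subsection{Proof of Theorem \ref{limit}}

Write $\Delta=\Delta_n$. For $-k^*\le m\le n-k^*$ let $A_m=\{k^*+1,\dots,k^*+m\}$ if $m\ge0$, and $A_m=\{k^*+m+1,\dots,k^*\}$ if $m<0$. By Proposition \ref{linear} the rank scores satisfy
\begin{equation}\label{exp}
s_i=\varphi(Y_i)+\Delta B\big(1_{\{i>k^*\}}-1+\theta\big)+\varepsilon_i,\qquad
\max_m\frac{|\sum_{i\in A_m}\varepsilon_i|}{\Delta|m|+1/\Delta}\to_p0,
\end{equation}
with $\varphi=J\circ F$ and $B=B_J$. Put $\sigma=\sigma_J$. Adding a constant to all scores does not change $C_n$. So we may assume $\E\varphi(Y_0)=0$, and (\ref{exp}) also covers the CUSUM-type estimator, with $\varphi(y)=y$, $B=1$, $\sigma=\sigma_Y$ and $\varepsilon_i=0$.

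Let $P_m=-\operatorname{sign}(m)\sum_{i\in A_m}\varphi(Y_i)$. Theorem \ref{NW} gives $\max_m|P_m|=O_P(\sqrt n)=o_P(n\Delta)$. With (\ref{exp}) this shows $\bar s=o_P(\Delta)$. Hence, uniformly in $m$,
\begin{equation}\label{local}
C_n(k^*+m)-C_n(k^*)=P_m-\Delta B\,d(m)+o_P(\Delta|m|+1/\Delta).
\end{equation}
As $C_n(0)=0$, it follows that $C_n(k)/(n\Delta)$ is uniformly close in probability to the tent function $B\min\{(1-\theta)k/n,\ \theta(1-k/n)\}$. With probability tending to one, $\hat k$ therefore maximizes $C_n$ itself.

The maximal inequality of Theorem \ref{NW}, applied on dyadic blocks, gives
\[
\p\Big(\max_{|m|\ge M/\Delta^2}\frac{|P_m|}{|m|}>\epsilon\Delta\Big)\le\frac C{\epsilon^2M}.
\]
Together with (\ref{local}) this shows that $\Delta^2(\hat k-k^*)$ is tight. By (\ref{local}), stationarity and the invariance principle of Theorem \ref{NW}, the process $\Delta\{C_n(k^*+[t/\Delta^2])-C_n(k^*)\}$ converges weakly to $\sigma W(t)-Bd(t)$, uniformly on compact sets. By Theorem \ref{argmax}, $\Delta^2(\hat k-k^*)$ converges in distribution to the maximizer of this limit. By Brownian scaling the maximizer has the law of $(\sigma^2/B^2)\zeta_\theta$. \hfill$\Box$

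\section{Auxiliary results}\label{aux}

The first lemma controls the increments of $F$ when only a part of the sum is averaged out. Its proof uses Fourier smoothing in the manner of \citet{Ess68}.

\begin{lemma}\label{smooth}
Let $S=U+V$ with $U,V$ independent and $\Var V\le\sigma^2$. Suppose that $S$ has distribution function $F$ and density $f\in L^2$. Put $\Lambda(r)=\E(r-|U-\tilde U|)_+$.
\begin{enumerate}[(i)]
\item $\E[F(U+z+r)-F(U+z)]\le\|f\|_2\Lambda(r)^{1/2}$ for all $z\in\mathbb R$ and $r\ge0$.
\item If $\xi$ has variance $\tau^2\le\sigma^2$, then $\E\Lambda(|\xi-\tilde\xi|)\le5\|f\|_2^2\,\sigma\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda(r)=\int\p(U<y\le U+r)^2dy$. The left side of (i) is $\int f(y+z)\p(U<y\le U+r)\,dy$, so (i) is the Cauchy--Schwarz inequality. For (ii) we may assume $\sigma=1$ and $\tau>0$. Put $\ell=\sqrt{12}\,\tau$.

\smallskip\noindent
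\textit{Step 1: $\E\Lambda(|\xi-\tilde\xi|)\le\Lambda(\ell)/3$.} The function $\Lambda$ is convex, and Minkowski's inequality gives $\Lambda(j\ell)\le j^2\Lambda(\ell)$ for integers $j\ge0$. So $\Lambda(\ell|x|)/\Lambda(\ell)$ lies below the function which interpolates $x^2$ linearly between the integers. That function is
\[
x^2+\frac16-\sum_{j\ge1}\frac{\cos2\pi jx}{\pi^2j^2}.
\]
Insert $x=(\xi-\tilde\xi)/\ell$. Then $\E x^2=1/6$, and each cosine has non-negative expectation.

\smallskip\noindent
\textit{Step 2: a bound for characteristic functions.} The function $y\mapsto\cos\min(\sqrt y,\pi)$ is convex, non-increasing and at most $\cos\sqrt y$. Jensen's inequality therefore gives the classical bound
\begin{equation}\label{cos}
|\E e^{itR}|\ge\E\cos t(R-\E R)\ge\cos vt\qquad\text{if }\Var R\le v^2,\ v|t|\le\pi/2 .
\end{equation}

\smallskip\noindent
\textit{Step 3: a kernel.} Let $w$ be the probability density proportional to $\sqrt{u(\pi/2-u)}$ on $[0,\pi/2]$, and let $A(t)=\int w(u)w(u+t)\,du$. We claim that
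\begin{equation}\label{auto}
A(t)\le\frac{64}{3\pi^3}\cos^2t\;1_{\{|t|\le\pi/2\}}.
\end{equation}
With $y=1-2|t|/\pi\in[0,1]$, a change of scale and the Cauchy--Schwarz inequality give
\[
A(t)=\frac{128}{\pi^3}\int_0^y\sqrt{u(y-u)}\sqrt{u(y-u)+1-y}\,du\le\frac{64}{3\pi^3}\,y^2\sqrt{6-6y+y^2}.
\]
It remains to check that $y^2\sqrt{6-6y+y^2}\le\sin^2(\pi y/2)$. For $y\le1/2$,
\[
\sin^4(\pi y/2)\ge(\pi y/2)^4(1-\pi^2y^2/6)\ge y^4(6-5y)\ge y^4(6-6y+y^2).
\]
For $y=\frac12+v$ with $0\le v\le\frac12$, use $6-6y+y^2\le(3-2y)^2$ and $3\arcsin v\le\pi v$:
\[
y^2(3-2y)=\frac{1+\sin(3\arcsin v)}2\le\frac{1+\sin\pi v}2=\sin^2(\pi y/2).
\]

\smallskip\noindent
\textit{Step 4.} Let $\chi$ be the characteristic function of $w$, so that $|\chi(x)|^2=\int e^{itx}A(t)\,dt$. The standard deviation of $w$ is $\pi/8$, and $\max_{y>0}(\sin^2y)/y=0.7246\ldots$. By (\ref{cos}), for $|x|\le\ell\le\sqrt{12}$,
\[
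|\chi(x)|^2\ge\cos^2(\pi x/8)\ge1-0.73\,\pi|x|/8\ge1-|x|/\ell .
\]
We now use (\ref{auto}), the bound (\ref{cos}) for $V$, and Plancherel's identity:
\[
\frac{\Lambda(\ell)}\ell\le\E|\chi(U-\tilde U)|^2=\int|\E e^{itU}|^2A(t)\,dt\le\frac{64}{3\pi^3}\int|\E e^{itS}|^2dt=\frac{128}{3\pi^2}\|f\|_2^2 .
\]
With Step 1 this proves (ii), because $128\sqrt{12}/(9\pi^2)<5$.
\end{proof}

The next lemma contains standard properties of $A_\infty$ weights \citep{CF74}. We include the short proof.

\begin{lemma}\label{weights}
If (\ref{RH}) holds, then $J$ is bounded, absolutely continuous and strictly increasing. Moreover there are $C,\epsilon>0$, depending only on $K$, such that
\begin{equation}\label{Ainf}
\nu(I')\le C\,(|I'|/|I|)^{\epsilon}\,\nu(I)\qquad\text{for all intervals }I'\subset I\subset[0,1].
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{RH}) and the Cauchy--Schwarz inequality, $J(b)-J(a)\le K\int_a^bJ'$. So $\nu$ is absolutely continuous and $K\ge1$. Put $c=1/(4K)$. Let $I\subset(0,1)$ be a compact interval, and let $A\subset I$ have $|A|\le c|I|$. Then
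\[
\sqrt{|I|\,\nu(I\setminus A)}\ge\int_I\sqrt{J'}-\int_A\sqrt{J'}\ge(2\sqrt c-\sqrt c)\sqrt{|I|\,\nu(I)},
\]
that is, $\nu(I\setminus A)\ge c\,\nu(I)$.

Taking $A=I\setminus[c/4,1-c/4]$ and $I\uparrow(0,1)$ shows that $\nu$ is finite. Hence (\ref{RH}) and the last inequality extend to all intervals in $[0,1]$. If $\nu$ vanishes on an interval, the inequality shows that it vanishes on every containing interval which is at most $1/(1-c)$ times as long. By iteration $\nu=0$, which is excluded. Finally, $|I'|\le c|I|$ implies $\nu(I')\le(1-c)\nu(I)$, and iteration along nested intervals gives (\ref{Ainf}).
\end{proof}

\begin{lemma}\label{holder}
Let (\ref{RH}) hold. Let $S=U+V$ have distribution function $F$ and density $f$, where $U,V$ are independent and $\E V^2\le\sigma^2$. Put $\varphi=J\circ F$ and $B_J=\int J'(F)f^2$. There are $C$ and $\eta\in(0,1)$, depending only on $K$, such that for all $z\in\mathbb R$ and $r>0$,
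\[
\E[\varphi(U+z+r)-\varphi(U+z)]\le CB_J\,r^\eta(|z|+r+\sigma)^{1-\eta}.
\]
\end{lemma}

\begin{proof}
For an interval $Q\subset\mathbb R$ put $m(Q)=\p(S\in Q)=|F(Q)|$, $w(Q)=\nu(F(Q))$ and $b(Q)=\int_QJ'(F)f^2$. By (\ref{RH}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{mw}
m(Q)w(Q)\le K\Big(\int_Q\sqrt{J'(F)}\,f\Big)^2\le K|Q|\,b(Q).
\end{equation}
Let $Q'\subset Q$ be an interval with $m(Q')>0$, and put $t=m(Q')/m(Q)$. From (\ref{Ainf}) and (\ref{mw}) we get $m(Q)w(Q')\le Ct^\epsilon|Q|b(Q)$. From (\ref{mw}) for $Q'$ we get $m(Q)w(Q')\le Kt^{-1}|Q'|b(Q)$. With $\eta=\epsilon/(1+\epsilon)$, a weighted geometric mean of these bounds eliminates $t$:
\begin{equation}\label{mw2}
m(Q)w(Q')\le C\,|Q'|^\eta|Q|^{1-\eta}\,b(Q).
\end{equation}
This also holds if $m(Q')=0$, because then $w(Q')=0$.

Let $\ell=|z|+r+2\sigma$ and $Q_i=[(i-1)\ell,(i+2)\ell]$. Since $\p(|V|\le2\sigma)\ge3/4$, the event $\{i\ell\le U<(i+1)\ell\}$ has probability at most $\frac43m(Q_i)$. On this event $[U+z,U+z+r]\subset Q_i$. By (\ref{mw2}) the expectation in the lemma is at most $Cr^\eta\ell^{1-\eta}\sum_ib(Q_i)$, and $\sum_ib(Q_i)=3B_J$.
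\end{proof}

The remaining two results are needed only for Theorem \ref{limit}.

\begin{lemma}\label{bounded}
If $Y\in\mathcal L$ and $\varphi,\gamma:\mathbb R\to[0,1]$ are monotone, then
\[
|\Cov(\varphi(Y_0),\gamma(Y_i))|\le C\|f\|_\infty^2\Cov(Y_0,Y_i).
\]
\end{lemma}

\begin{proof}
Suppose that $U+V$ has density $f$, with $U,V$ independent and $\E V^2\le\sigma^2$. Then $\p(y\le U\le y+r)\le\frac43\|f\|_\infty(r+4\sigma)$ for all $y$. Integration against $|d\varphi|$ gives the same bound for $\E|\varphi(U+z+r)-\varphi(U+z)|$, and likewise for $\gamma$. In Lemma \ref{cov} we therefore have
\[
|D_k'|\le C\|f\|_\infty(L_k+\bar\beta_k),\qquad
\E\big(|D_k|\,\big|\,S_k,\tilde S_k,T_k,\tilde T_k\big)\le C\|f\|_\infty M_k .
\]
Thus $\E|D_kD_k'|\le C\|f\|_\infty^2\,\alpha_k\sum_{l\ge k}\beta_l$. Apply Lemma \ref{geom} with $\eta=1$.
\end{proof}

\begin{prop}\label{linear}
Under the assumptions of Theorem \ref{limit}, $B_J$ and $\sigma_J$ are finite, and the scores $s_i=J(R_i/(n+1))$ satisfy (\ref{exp}) with $\varphi=J\circ F$ and $B=B_J$.
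\end{prop}

\begin{proof}
In case (a) the measure $\nu$ is finite and Lemma \ref{bounded} applies. In case (b) the function $\varphi$ is Lipschitz by (\ref{mills}), and Lemma \ref{assoc} applies. In both cases $B_J$ and $\sigma_J$ are finite. Put $\theta_n=k^*/n$ and
\[
H_n(x)=\theta_nF(x)+(1-\theta_n)F(x-\Delta),\qquad
\hat H_n(x)=\frac{\#\{j:X_j\le x\}}{n+1},\qquad U_i=H_n(X_i).
\]
We compare $s_i=J(\hat H_n(X_i))$ first with $J(U_i)$, and then $J(U_i)$ with $\varphi(Y_i)$. We treat $m>0$ and indicate the change for $m<0$ at the end.

\smallskip\noindent
\textit{Step 1.} For $v\in(0,1)$ call $i$ misplaced if exactly one of $\hat H_n(X_i)\ge v$ and $U_i\ge v$ holds. Let $\Gamma_v$ be the number of misplaced $i\in A_m$. Then
\[
\sum_{i\in A_m}|s_i-J(U_i)|=\int\Gamma_v\,d\nu(v).
\]
Lemma \ref{bounded} gives $\E(\hat H_n(x)-H_n(x))^2\le C/n$ for all $x$. Let $\Omega(h)$ be the event that some misplaced $i$ has $|U_i-v|>h$. On this event, by monotonicity, $|\hat H_n-H_n|\ge h$ at one of the points $H_n^{-1}(v\pm h)$. Hence $\p(\Omega(h))\le C/(nh^2)$.

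Let $Q(h)=\#\{i\in A_m:|U_i-v|\le h\}$. The mixture of the laws of $U_1$ and $U_n$ with weights $\theta_n$ and $1-\theta_n$ is uniform, so the $U_i$ have uniformly bounded densities. Thus $\E Q(h)\le Cmh$, and $\Var Q(h)\le Cm$ by Lemma \ref{bounded}. Now
\[
\Gamma_v\le Q(h)+\sum_{j\ge0}Q(2^{j+1}h)1_{\Omega(2^jh)},\qquad
\E(Q1_\Omega)\le\E Q\,\p(\Omega)+\sqrt{\Var Q\,\p(\Omega)}.
\]
Taking $h=(mn)^{-1/4}$ and using $m\le n$, we obtain
\[
\E\Gamma_v\le C\Big(mh+\frac m{nh}+\frac{\sqrt{m/n}}h\Big)\le Cm^{3/4}n^{-1/4}.
\]

In case (a) the same bound follows for $\E\int\Gamma_v\,d\nu$. In case (b) we have $\nu([n^{-2},1-n^{-2}])\le C\log n$. Outside this interval $\E\Gamma_v\le Cm\min(v,1-v)$, because $1\le R_i\le n$. So the bound holds with an extra factor $\log n$. Summing over dyadic ranges of $m$, starting at $\Delta^{-2}$, gives
\[
\E\max_{m>0}\frac{\sum_{i\in A_m}|s_i-J(U_i)|}{\Delta m+1/\Delta}\le C(n\Delta^2)^{-1/4},
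\]
again with a factor $\log n$ in case (b). This tends to zero.

\smallskip\noindent
\textit{Step 2.} For $i>k^*$ we have $J(U_i)=\varphi_n(Y_i)$ with $\varphi_n(y)=J(H_n(y+\Delta))$. The stationary sequence $d_i=\varphi_n(Y_i)-\varphi(Y_i)$, $i\in\mathbb Z$, satisfies $0\le d_i\le\varphi(Y_i+\Delta)-\varphi(Y_i)$, and it is uniformly bounded in both cases. Let $y_v=H_n^{-1}(v)-\Delta$, which lies in $[F^{-1}(v)-\Delta,F^{-1}(v)]$. Then
\[
\E d_i=\int\big(v-F(y_v)\big)d\nu(v)=\theta_n\int\big(F(y_v+\Delta)-F(y_v)\big)d\nu(v)=\Delta\,(\theta B_J+o(1)).
\]
The last step uses the continuity of $f$ and dominated convergence. The difference quotient is at most $\|f\|_\infty$ in case (a) and at most $Cf(F^{-1}(v))$ in case (b).

Next, $|\Cov(d_0,d_k)|\le C\Cov(Y_0,Y_k)$. In case (a) this follows from Lemma \ref{bounded}. In case (b) it follows from Lemma \ref{assoc}, since (\ref{mills}) also holds for $H_n$ and so the $\varphi_n$ are uniformly Lipschitz. As $\E d_0^2\to0$, dominated convergence gives $\tau_n:=\sum_k|\Cov(d_0,d_k)|\to0$.

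Fix $\epsilon\in(0,1)$ and let $m_j=\lceil\epsilon(1+\epsilon)^j\Delta^{-2}\rceil$. By Chebyshev's inequality, for large $n$,
\[
\p\Big(\Big|\sum_{i=k^*+1}^{k^*+m_j}(d_i-\theta B_J\Delta)\Big|>\epsilon\Delta m_j\text{ for some }j\ge0\Big)\le\sum_{j\ge0}\frac{4\tau_n}{\epsilon^2\Delta^2m_j}\to0 .
\]
The partial sums of the $d_i$ are non-decreasing. Outside this event we therefore have
\[
\Big|\sum_{i\in A_m}(d_i-\theta B_J\Delta)\Big|\le C\epsilon(\Delta m+1/\Delta)+C\Delta\qquad\text{for all }m>0.
\]
Together with Step 1 this proves (\ref{exp}) for $m>0$.

For $m<0$, Step 1 is unchanged. In Step 2 take $d_i=\varphi(Y_i)-J(H_n(Y_i))\ge0$, whose mean is $\Delta((1-\theta)B_J+o(1))$ by the same calculation.
\end{proof}

\section{Auxiliary results from the literature}\label{lit}

Random variables are called associated if any two bounded, coordinatewise non-decreasing functions of finitely many of them have non-negative covariance.

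\begin{lemma}[\citealp{EPW67}; \citealp{New80}]\label{assoc}
Independent variables are associated. Association is preserved by coordinatewise non-decreasing maps and by limits in distribution. If $S,T$ are associated and square integrable, and $\varphi,\gamma$ are Lipschitz with constants $L_1,L_2$, then $|\Cov(\varphi(S),\gamma(T))|\le L_1L_2\Cov(S,T)$.
\end{lemma}

In particular $(\varphi(Y_i))$ is associated whenever $Y\in\mathcal L$ and $\varphi$ is non-decreasing.

\begin{theorem}[\citealp{NW81}]\label{NW}
Let $(\xi_i)$ be stationary and associated, with mean zero, partial sums $P_m$, and $0<\sigma^2=\sum_k\Cov(\xi_0,\xi_k)<\infty$. Then $\E\max_{m\le n}P_m^2\le2\Var P_n\le2n\sigma^2$, and $n^{-1/2}P_{[nt]}$ converges weakly to $\sigma W(t)$, uniformly on compact sets.
\end{theorem}

\begin{theorem}[\citealp{KP90}, Lemma 2.6 and Theorem 2.7]\label{argmax}
For $\sigma,B>0$ the process $\sigma W(t)-Bd(t)$ almost surely has a unique maximizer. If processes converge weakly to it, uniformly on compact sets, then every tight sequence of their maximizers converges in distribution to this maximizer.
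\end{theorem}

\begin{theorem}[\citealp{HL56}]\label{HL}
Every density $f$ with finite variance $v^2$ satisfies $12v^2(\int f^2)^2\ge108/125$. Equality holds for the parabolic density $f(x)=\frac34(1-x^2)_+$.
\end{theorem}

\begin{thebibliography}{99}
\footnotesize

\bibitem[Antoch et al.(1997)]{AHP97} Antoch, J., Hu\v{s}kov\'a, M. and Pr\'a\v{s}kov\'a, Z. (1997). Effect of dependence on statistics for determination of change. \emph{J. Statist. Plann. Inference} 60, 291--310.

\bibitem[Bai(1994)]{Bai94} Bai, J. (1994). Least squares estimation of a shift in linear processes. \emph{J. Time Ser. Anal.} 15, 453--472.

\bibitem[Betken(2017)]{Bet17} Betken, A. (2017). Change point estimation based on Wilcoxon tests in the presence of long-range dependence. \emph{Electron. J. Stat.} 11. arXiv:1612.08261.

\bibitem[Betken and Wendler(2022)]{BW22} Betken, A. and Wendler, M. (2022). Rank-based change-point analysis for long-range dependent time series. \emph{Bernoulli} 28. arXiv:2004.06574.

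\bibitem[Chernoff and Savage(1958)]{CS58} Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem[Coifman and Fefferman(1974)]{CF74} Coifman, R. R. and Fefferman, C. (1974). Weighted norm inequalities for maximal functions and singular integrals. \emph{Studia Math.} 51, 241--250.

\bibitem[Dehling et al.(2015)]{DFGW15} Dehling, H., Fried, R., Garcia, I. and Wendler, M. (2015). Change-point detection under dependence based on two-sample U-statistics. In \emph{Asymptotic Laws and Methods in Stochastics}, Springer, 195--220.

\bibitem[Dehling et al.(2017)]{DRT17} Dehling, H., Rooch, A. and Taqqu, M. S. (2017). Power of change-point tests for long-range dependent data. \emph{Electron. J. Stat.} 11. arXiv:1303.4917.

\bibitem[Esary et al.(1967)]{EPW67} Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

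\bibitem[Esseen(1968)]{Ess68} Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.

\bibitem[Gastwirth and Rubin(1975)]{GR75} Gastwirth, J. L. and Rubin, H. (1975). The behavior of robust estimators on dependent data. \emph{Ann. Statist.} 3, 1070--1100.

\bibitem[Gerstenberger(2017)]{Ger17} Gerstenberger, C. (2017). Robust estimation of change-point location. arXiv:1701.02271.

\bibitem[Gombay and Hu\v{s}kov\'a(1998)]{GH98} Gombay, E. and Hu\v{s}kov\'a, M. (1998). Rank based estimators of the change-point. \emph{J. Statist. Plann. Inference} 67, 137--154.

\bibitem[Hallin(1994)]{Hal94} Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. \emph{J. Time Ser. Anal.} 15, 607--611.

\bibitem[Hodges and Lehmann(1956)]{HL56} Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

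\bibitem[Kim and Pollard(1990)]{KP90} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

\bibitem[Newman(1980)]{New80} Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

\bibitem[Newman and Wright(1981)]{NW81} Newman, C. M. and Wright, A. L. (1981). An invariance principle for certain dependent sequences. \emph{Ann. Probab.} 9, 671--675.

\bibitem[Plackett(1954)]{Pla54} Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

\bibitem[Str\"omberg and Wheeden(1985)]{SW85} Str\"omberg, J.-O. and Wheeden, R. L. (1985). Fractional integrals on weighted $H^p$ and $L^p$ spaces. \emph{Trans. Amer. Math. Soc.} 287, 293--321.

\end{thebibliography}

\end{document}
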